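# On Stochastic EOQ Cost Models with Increasing Subadditive Ordering Costs: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the single-item periodic-review inventory model with backorders, i.i.d. demand of finite mean and the average cost criterion. The purchase-transportation cost of an order may be any increasing, subadditive and left continuous function of its size. This covers concave discounts, truckload tariffs and carload schedules, whose optimal policies have only been partially characterized. We correct the deterministic EOQ objective by one explicit expectation. For every demand distribution and every coercive quasi-convex holding-backlog cost, the infimum of the corrected objective lies between the optimal cost and twice the optimal cost. A two-parameter policy achieves each value of the objective, and the factor 2 is tight for this policy. The factor drops to $7/4$ for linear holding and backlog costs with any constant lead time. It drops to $1/\ln 2$, which is again tight, for shipment consolidation with linear waiting costs. For concave ordering costs, the ordinary $(R,nQ)$ policy has the same guarantees. For the whole class, the best $(s,S)$ policy and the best $(R,nQ)$ policy are each within a factor $2.55$ of optimal.

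**Keywords:** Inventory; stochastic demand; EOQ cost model; transportation cost function; worst-case analysis.

---

**1. Introduction.** Under a constant demand rate $\lambda$, lot sizing with a general purchase-transportation cost is a problem in one variable. Let $c(Q)$ be the cost of an order of size $Q$, setup included, and let $H(Q)$ be the least average holding-backlog cost for lots of that size. One then minimizes $\lambda c(Q)/Q+H(Q)$. Birbil et al. (2015) show how to do this for any increasing $c(\cdot)$, with fast algorithms for truckload and carload tariffs. They name the stochastic single-item model as the next problem.

That model behaves quite differently. A random demand carries the inventory past a reorder point by a random amount, so the order size and the level it restores can no longer both be fixed. The best order then depends on the entire tariff and the entire demand distribution. The model with increasing subadditive ordering costs goes back to Lippman (1969). To our knowledge, no simple policy has been shown to come within a constant factor of its optimum.

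In this paper, we show that a one-dimensional EOQ problem still determines the optimal cost up to a factor of two. Let $D$ be the demand in one period and $\lambda=\mathbb ED$. The objective is

$$F(Q)=\frac{\lambda c(Q)}{Q}+H(Q)-\mathbb E\max_{0\le q\le D}\Big\{q\,\frac{c(Q)}{Q}-c(q)\Big\}.\tag{1}$$

The last term is the expected saving from reordering part of a demand at once, whenever that part costs less per unit than a lot of size $Q$. The rest of the demand is replenished in lots of size $Q$.

It is easy to see that this policy costs at most $F(Q)$. The main task is to bound from below the cost of all other policies, about whose structure we assume nothing. We do so with test functions built from the Lipschitz minorants of $c(\cdot)$. Lemma 4.2 shows that, under a shift, these minorants behave at least as well as those of a pure setup cost. This removes the shape of the tariff from the analysis.

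For i.i.d. demand with finite mean and increasing, subadditive, left continuous ordering costs, the contributions are:

- (i) the tight factor 2 for coercive quasi-convex holding-backlog costs (Theorem 4.1);
- (ii) the tight factor $1/\ln2$ for shipment consolidation with linear waiting costs (Theorem 5.1);
- (iii) the factor $7/4$ for linear holding and backlog costs with any constant lead time (Theorem 5.2);
- (iv) uniform guarantees for the classical $(s,S)$ and $(R,nQ)$ policies (Theorem 6.1).

Section 7 gives the worst-case instances. The opportunity cost of Birbil et al. (2015), which depends on the order size, is not part of our model.

**2. Review of Related Literature.** For a setup cost plus a linear price, $(s,S)$ policies are optimal (Scarf, 1960; Iglehart, 1963). Lippman (1969) allows any increasing subadditive ordering cost. He shows that one orders below a certain level and does not order above another, but the remaining decisions are left undetermined. Porteus (1971) obtains generalized $(s,S)$ policies for concave costs and a restricted family of demand densities. For truckload costs, Iwaniec (1979) gives conditions under which full loads are optimal. Caliskan-Demirag et al. (2012) and Alp et al. (2014) give partial characterizations and heuristics for stepwise costs.

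Exact results for general ordering costs are available when demand cannot jump over a reorder point. Perera et al. (2017, 2018) prove that $(s,S)$ policies are optimal for constant demand and for unit renewal demand. He et al. (2017) prove this for Brownian demand and suggest that such policies may be nearly optimal under periodic review. Theorem 6.1 and Example 7.3 show how far this holds in the worst case. For a setup cost and demand without overshoot, Zheng (1992) bounds the loss from using the deterministic EOQ.

Known constant-factor guarantees rely on particular tariffs. Levi and Shi (2013) obtain a factor 3 for a setup cost, and Shi et al. (2014) a factor 4 when there is also a capacity. Both allow correlated and nonstationary demand, which we do not. Hu (2026) obtains constant factors for distribution systems with setup costs.

For general tariffs, the bounds of Lu et al. (2018) depend on the cost data. Halman et al. (2012) study approximation schemes for the finite-horizon dynamic program. The work closest to ours is John et al. (2025). For one location, they bound the ratio of the best $(s,S)$ policy to the optimum by $\max\{K_2/K_1,p_2/p_1\}$, provided that $K_1+p_1q\le c(q)\le K_2+p_2q$ for $q>0$. This quantity is unbounded even over concave costs.

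We use several classical ideas. The uniform inventory position of batch policies is found in Hadley and Whitin (1963). Separate treatment of large demands appears in models with a cutoff transaction size (Dekker et al., 2000). Lemma 4.1 is a form of the linear programming approach of Manne (1960). The minorant (2) is the Pasch–Hausdorff envelope (Rockafellar and Wets, 1998).

**3. Mathematical Model.** The demands $D_1,D_2,\ldots$ are independent copies of a random variable $D\ge0$ with $0<\lambda=\mathbb ED<\infty$. Unmet demand is backordered. Period $t$ starts with inventory position $y_t$. After $D_t$ is observed, an order $q_t\ge0$ is placed, and so
$$y_{t+1}=y_t-D_t+q_t .$$
A policy chooses $y_1$ and the orders. It may use the observed history and any randomization that is independent of the demands. The words increasing and decreasing are meant in the weak sense. The following two assumptions hold throughout.

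**Assumption 3.1** *The ordering cost $c:[0,\infty)\to[0,\infty)$ is increasing and left continuous, with $c(0)=0$ and $c(q+q')\le c(q)+c(q')$.*

Subadditivity is automatic when an order may be split. Indeed, take any increasing left continuous cost with a positive setup charge, and replace it by the cost of the cheapest splitting. The result satisfies Assumption 3.1.

**Assumption 3.2** *The holding-backlog cost $G:\mathbb R\to[0,\infty]$ is quasi-convex and coercive, that is, $G(y)\to\infty$ as $|y|\to\infty$. It is finite and continuous on a closed, possibly unbounded interval of positive length, and infinite outside it.*

The cost of a policy is
$$J=\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n\big(G(y_t)+c(q_t)\big),$$
and $v$ denotes the infimum of $J$ over all policies. Our results remain true with the upper limit, since the policies we construct have a limit.

We write $I_\theta=\{y:G(y)\le\theta\}$. This set is empty or a compact interval, and its length $w(\theta)$ is positive for $\theta>\min G$. For $Q>0$ and $\alpha,d\ge0$, we put

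$$H(Q)=\min_R\frac1Q\int_R^{R+Q}G(y)\,dy,\qquad e_\alpha(d)=\min_{0\le q\le d}\{c(q)+\alpha(d-q)\}.\tag{2}$$

Both minima exist by lower semi-continuity and the coercivity of $G(\cdot)$. Relation (1) now reads
$$F(Q)=\mathbb E\,e_{c(Q)/Q}(D)+H(Q),$$
and we set $F^*=\inf_{Q>0}F(Q)$, which is finite. If $G(y)=hy^++by^-$, then $H(Q)=hbQ/(2(h+b))$. In that case, the first two terms of (1) form the objective of Birbil et al. (2015) with zero opportunity costs.

**Definition 3.1** *Let $Q>0$ and $\alpha=c(Q)/Q$, and let $q(d)$ be the smallest minimizer in the definition of $e_\alpha(d)$. The split $(R,Q)$ policy draws $y_1$ uniformly from $(R,R+Q]$. It orders $q_t=q(D_t)+n_tQ$, where $n_t\ge0$ is the integer for which $y_{t+1}\in(R,R+Q]$.*

The function $q(\cdot)$ is increasing, and hence measurable. If the initial position is prescribed and has finite cost, one waits until the position is at most $R$ and then orders up to a uniform point. This does not change the average cost.

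**Lemma 3.1** *If $R$ attains $H(Q)$, then the expected cost of the split $(R,Q)$ policy is at most $F(Q)$ in every period. In particular, $v\le F^*$.*

*Proof.* Modulo $Q$, the position is shifted by an amount that is independent of it. Hence every $y_t$ is uniform on $(R,R+Q]$, and $\mathbb EG(y_t)=H(Q)$. Since $\mathbb Ey_{t+1}=\mathbb Ey_t$, we have $Q\,\mathbb En_t=\mathbb E(D-q(D))$. Subadditivity gives
$$\mathbb Ec(q_t)\le\mathbb Ec(q(D))+c(Q)\,\mathbb En_t=\mathbb Ee_\alpha(D).\qquad\square$$

**Example 3.1 (Identical Trucks)** Let $c(q)=a\lceil q/C\rceil$ with $a>0$, and let $Q<C$. If $d=kC+x$ with $k$ an integer and $0\le x<C$, then
$$e_{a/Q}(d)=a\big(k+\min\{x/Q,1\}\big).$$
The $k$ full loads are reordered at once. The remainder $x$ gets its own truck if it exceeds $Q$, and is left to accumulate otherwise.

**4. The factor two for quasi-convex holding-backlog costs.** We first summarize an arbitrary policy by one number and one random variable. Call $V:\mathbb R\to[0,\infty)$ a *test function* if it is continuous and decreasing, and $V(y)-V(y+q)\le c(q)$ for all $y$ and all $q\ge0$.

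**Lemma 4.1** *For every policy with cost $J<\infty$, there exist $K\ge0$ and a random variable $Y$, independent of $D$, such that $K+\mathbb EG(Y)\le J$ and*
$$\mathbb E\big[V(Y-D)-V(Y)\big]\le K\quad\text{for every test function }V.\tag{3}$$

*Proof.* Let $\pi_n$ be the average of the laws of $y_1,\ldots,y_n$. Along a subsequence attaining $J$, the integrals $\int G\,d\pi_n$ are bounded, and so the measures $\pi_n$ are tight. Pass to a further subsequence along which $\pi_n$ converges weakly to the law of some $Y$ and $n^{-1}\mathbb E\sum_{t\le n}c(q_t)$ converges to some $K$. Since $G(\cdot)$ is lower semi-continuous, $K+\mathbb EG(Y)\le J$.

Let $V$ be a bounded test function. Then
$$V(y_t-D_t)-V(y_t)\le c(q_t)+V(y_{t+1})-V(y_t).$$
Take expectations and average over $t\le n$. The demand $D_t$ is independent of $y_t$, and the function $y\mapsto\mathbb EV(y-D)-V(y)$ is bounded and continuous. Passing to the limit therefore gives (3).

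For unbounded $V$, apply this to the test function $\min\{V,T\}$. The differences inside the expectation are nonnegative and increase with $T$, so monotone convergence applies. □

To construct test functions, we introduce for $W>0$
$$\alpha(W)=\min_{0<Q\le W}\frac{c(Q)}Q,\qquad\varphi_W=e_{\alpha(W)},\qquad A(W)=\mathbb E\varphi_W(D).$$
The minimum exists because $c(\cdot)$ is lower semi-continuous and $c(W)\le\lceil W/Q\rceil c(Q)$ implies $\liminf_{Q\downarrow0}c(Q)/Q\ge c(W)/W$.

**Lemma 4.2** *For every $W>0$, the following hold:*

*(i) The function $\varphi_W$ is increasing and $\alpha(W)$-Lipschitz, and $\varphi_W(d)=\alpha(W)d$ for $d\le W$. For every $S$, the function $V_{S,W}(y)=\varphi_W((S-y)^+)$ is a test function.*

*(ii) If $u\ge0$, $Q>0$ and $u+Q\le W$, then for every $d\ge0$*
$$\varphi_W(u+d)-\varphi_W(u)\ge\frac QW\,\varphi_Q(d).\tag{4}$$

*(iii) $F^*\le A(W)+H(W)$.*

*Proof.* Write $\alpha=\alpha(W)=c(Q_0)/Q_0$ with $Q_0\le W$. Since $c(\cdot)$ is increasing,
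$$\varphi_W(d)=\min_{q\ge0}\{c(q)+\alpha(d-q)^+\}.\tag{5}$$
Hence $\varphi_W$ is increasing and $\alpha$-Lipschitz. It equals $\alpha d$ on $[0,W]$, because $c(q)\ge\alpha q$ there. Adding $q$ to a minimizer at $u$ and using subadditivity gives $\varphi_W(u+q)\le\varphi_W(u)+c(q)$. This proves (i).

For (ii), we first note that $Q\alpha(Q)\le W\alpha$. If $Q_0\le Q$, this holds because $\alpha(Q)=\alpha$. Otherwise, $Q\alpha(Q)\le c(Q)\le c(Q_0)\le W\alpha$. Relation (5), applied to $\varphi_Q$, now yields
$$\frac QW\varphi_Q(d)\le\frac QWc(q)+\alpha(d-q)^+\quad\text{for every }q\ge0.\tag{6}$$
Let $q\in[0,u+d]$ attain $\varphi_W(u+d)$. The left side of (4) equals
$$c(q)-\alpha u+\alpha(u+d-q).$$
If $q\le W$, this is at least $\alpha d$, which is the right side of (6) evaluated at zero. If $q>W$, then $c(q)\ge c(W)\ge\alpha W$, and so
$$c(q)-\alpha u\ge\Big(1-\frac uW\Big)c(q)\ge\frac QWc(q).$$
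Since also $u+d-q\ge(d-q)^+$, relation (6) again gives (4).

For (iii), we have $F(Q_0)=A(W)+H(Q_0)$, so it suffices to show that $H(Q_0)\le H(W)$. The lower level sets of $G(\cdot)$ are nested intervals. Hence any interval of length $W$ has a subinterval of length $Q_0$ on which $G(\cdot)$ is, apart from endpoints, no larger than on the rest. The average over this subinterval is at most the average over the whole interval. □

We now prove the main result by using one test function for each level set of $G(\cdot)$.

**Theorem 4.1** *Under Assumptions 3.1 and 3.2, and for i.i.d. demand with finite mean,*
$$v\le F^*\le2v.$$

*Proof.* Take $K$ and $Y$ from Lemma 4.1, and let $\gamma>K+\mathbb EG(Y)$. By Lemma 3.1, it suffices to prove $F^*\le2\gamma$. Put $W=w(\gamma)>0$.

Let $\theta\in[0,\gamma]$ be such that $I_\theta$ is nonempty. Let $S=\max I_\theta$ and $V=V_{S,W+w(\theta)}$. For $y\in I_\theta$, we have $0\le S-y\le w(\theta)$, and so (4) gives
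$$V(y-d)-V(y)\ge\frac W{W+w(\theta)}\,\varphi_W(d).$$
For all other $y$, the left side is nonnegative. By (3) and the independence of $Y$ and $D$,
$$A(W)\,\mathbb P(Y\in I_\theta)\le K\Big(1+\frac{w(\theta)}W\Big).\tag{7}$$
This also holds when $I_\theta$ is empty.

We integrate (7) over $\theta\in[0,\gamma]$. On the left,
$$M:=\int_0^\gamma\mathbb P(Y\in I_\theta)\,d\theta=\mathbb E(\gamma-G(Y))^+\ge\gamma-\mathbb EG(Y)>K.$$
On the right,
$$0\le\int_0^\gamma w(\theta)\,d\theta=\int_{I_\gamma}(\gamma-G(y))\,dy\le W\big(\gamma-H(W)\big).$$
Therefore
$$A(W)M\le K\big(2\gamma-H(W)\big)\le M\big(2\gamma-H(W)\big).$$
Dividing by $M$ gives $A(W)+H(W)\le2\gamma$, and Lemma 4.2(iii) completes the proof. □

**5. Smaller factors for linear costs.** The instances that force the factor 2 have a holding-backlog cost with a flat bottom and steep sides. We next show that linear costs admit better bounds.

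**5.1 Shipment consolidation.** Suppose that loads wait at a linear cost until they are dispatched, and that nothing can be shipped before it arrives. The position is then minus the waiting load.

**Theorem 5.1** *Let $c(\cdot)$ satisfy Assumption 3.1 and let $b>0$. If $G(y)=-by$ for $y\le0$ and $G(y)=\infty$ for $y>0$, then $F^*\le v/\ln2$.*

*Proof.* We may assume that $F^*>0$, and choose the units of money and quantity so that $F^*=b=1$. Then $H(Q)=Q/2$, and Lemma 4.2(iii) gives
$$QA(Q)\ge N(Q):=Q-Q^2/2.$$
Take $K$ and $Y$ from Lemma 4.1, and put $U=-Y\ge0$. Apply (3) to $V_{0,W}$, and use (4) with $Q=W-U$ on the event $\{U<W\}$. This gives
$$K\ge\frac1W\,\mathbb EN\big((W-U)^+\big)\quad\text{for every }W>0.\tag{8}$$

Let $L=\ln2$. Consider the measure with mass $L$ at the point $W=L$ and density $2We^{-W}$ on $(0,L)$. Its total mass is $L+2-2(1+L)e^{-L}=1$. The function $e^{-x}N(x)$ is the derivative of $e^{-x}x^2/2$. Hence, for $0\le u\le L$,
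$$N(L-u)+\int_u^L2e^{-W}N(W-u)\,dW=N(L-u)+\frac{(L-u)^2}2=L-u.$$
Averaging (8) with respect to this measure therefore gives $K\ge\mathbb E(L-U)^+$. Thus $J\ge K+\mathbb EU\ge\ln2$ for every policy. □

**5.2 Linear holding and backlog costs.** We now consider
$$G(y)=\mathbb E\big[h(y-X)^++b(X-y)^+\big],\qquad 0<h,b<\infty,\quad\mathbb E|X|<\infty.\tag{9}$$
For a constant lead time, $X$ is the demand over the lead time plus one period.

The preceding proofs ignored positions above $S$, although a large demand carries such a position across $S$. The next lemma takes this into account. We write $|B|$ for the length of a set $B$.

**Lemma 5.1** *Let $K$ and $Y$ be as in Lemma 4.1, and let $B=[S-W,S]$. If $\mathbb E\,|[Y-x,Y]\setminus B|\le\varepsilon x$ for all $0<x\le W$, then $K\ge(1-\varepsilon)A(W)$.*

*Proof.* Let $V=V_{S,W}$, $\alpha=\alpha(W)$, $d>0$ and $x=\min\{d,W\}$. We claim that, for every $y$,
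$$V(y-d)-V(y)\ge\varphi_W(d)\,\frac{|[y-x,y]\cap B|}{x}.\tag{10}$$
For $d\le W$, this holds because $V$ is decreasing, has slope $-\alpha$ on $B$, and $\varphi_W(d)=\alpha d$.

For $d>W$, the monotonicity and the Lipschitz property of $\varphi_W$ give
$$V(y-d)-V(y)\ge\varphi_W(d)-\alpha|y-S|,$$
both for $y\le S$ and for $y>S$. The left side is nonnegative and $\varphi_W(d)\ge\alpha W$. Hence the left side is at least $\varphi_W(d)(1-|y-S|/W)^+$, which is (10).

Taking expectations, first over $Y$ and then over $D$, and using (3) proves the lemma. □

Lemma A.1 in the appendix supplies a suitable interval $B$.

**Theorem 5.2** *If $c(\cdot)$ satisfies Assumption 3.1 and $G(\cdot)$ has the form (9), then $F^*\le\frac74v$.*

*Proof.* Take $K$ and $Y$ from Lemma 4.1, and let $\gamma>\mathbb EG(Y)$. Write $I_\gamma=[l,u]$, $w=u-l>0$ and $W=28w/9$.

We first bound $A(W)$. The convex function $G(\cdot)-\gamma$ vanishes at $l$ and $u$ and is negative between them. Supporting lines at $l$ and $u$ therefore meet at a point $y_0\in(l,u)$, at a height $-\eta<0$. Hence
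$$G(y)-\gamma\ge\eta\Big(\frac{(y-y_0)^+}{u-y_0}+\frac{(y_0-y)^+}{y_0-l}-1\Big).$$
Put $m_+=\mathbb E(Y-y_0)^+$ and $m_-=\mathbb E(y_0-Y)^+$. Taking expectations gives
$$\frac{m_+}{u-y_0}+\frac{m_-}{y_0-l}<1.$$
By the Cauchy–Schwarz inequality, $\sqrt{m_+}+\sqrt{m_-}<\sqrt w$. Lemmas A.1 and 5.1 now give $A(W)\le\frac74K$.

We next bound $H(W)$. Put $\kappa=hb/(h+b)$. By Jensen's inequality, $G(y)\ge h(y-\mathbb EX)^++b(\mathbb EX-y)^+$, and so $\kappa w\le\gamma$. Extend $I_\gamma$ by $(W-w)\kappa/h$ to the right and by $(W-w)\kappa/b$ to the left. The extended interval has length $W$. Since the slopes of $G(\cdot)$ lie in $[-b,h]$,
$$H(W)\le\gamma+\frac{\kappa(W-w)^2}{2W}=\gamma+\frac{361}{504}\,\kappa w\le\frac74\gamma.$$

Lemma 4.2(iii) gives $F^*\le\frac74(K+\gamma)$. Letting $\gamma\downarrow\mathbb EG(Y)$ proves the theorem. □

**Remark 5.1** These guarantees do not rely on a large unavoidable purchase cost. Suppose that $c_0(q)=c(q)-pq$ is increasing for some $p\ge0$. If $V$ is a test function for $c_0(\cdot)$, then $V(y)+p(T-y)^+$ is one for $c(\cdot)$. Letting $T\to\infty$ shows that (3) holds for $c_0(\cdot)$ with $K-p\lambda$ in place of $K$. Passing from $c(\cdot)$ to $c_0(\cdot)$ also lowers (1) by exactly $p\lambda$. Hence
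$$F^*-p\lambda\le\rho\,(v-p\lambda),$$
where $\rho$ is the factor in any of the three theorems. In Theorem 4.1, one may subtract $\min G$ from both costs as well.

**6. Guarantees for the classical policies.** The $(s,S)$ policy starts at $S$ and orders up to $S$ whenever the position falls strictly below $s$. The $(R,nQ)$ policy is Definition 3.1 with $q(\cdot)$ replaced by zero. Its position is uniform, and so its expected ordering cost is $\mathbb Ec_Q(D)$, where $c_Q(\cdot)$ interpolates $c(\cdot)$ linearly between the multiples of $Q$. The slopes of $c_Q(\cdot)$ lie in $[0,c(Q)/Q]$.

**Lemma 6.1** *Let $w>0$, $\beta=c(w)/w$, $x\ge0$, $|\delta|\le w$ and $q=x+\delta$. Then:*

*(i) $c_w(x)+\beta\delta\le2c(q^+)$.*

*(ii) If $x>w$, then $c(x)+\beta\delta\le2c(q)$.*

*Proof.* In (i), the left side is at most $\beta q$, which settles the case $q\le0$. For $0<q<w$, we have
$$\beta q\le\frac qw\Big\lceil\frac wq\Big\rceil c(q)\le2c(q).$$
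For $q\ge w$, put $n=\lfloor q/w\rfloor$. Then $c_w(x)\le c(nw)+\beta(x-nw)^+$. Hence the left side is at most
$$c(nw)+\beta\max\{q-nw,\delta\}\le c(nw)+c(w)\le2c(q).$$

In (ii), if $\delta\ge0$, then each term on the left is at most $c(q)$. Otherwise, let $z=-\delta\in(0,w]$, so that $x=q+z$ with $q>0$. We have $c(x)\le c(q)+c(z)$. Using $c(w)\ge c(z)$ and $x>w$, we also obtain
$$c(z)-\beta z\le c(z)\Big(1-\frac zx\Big)\le\Big\lceil\frac zq\Big\rceil c(q)\,\frac qx\le c(q).\qquad\square$$

**Theorem 6.1** *Under Assumptions 3.1 and 3.2, the following hold:*

*(i) If $c(\cdot)$ is concave, then the $(R,nQ)$ policy with the best $R$ costs at most $F(Q)$. These policies therefore have the guarantees of Theorems 4.1, 5.1 and 5.2 under the respective conditions on $G(\cdot)$.*

*(ii) In general, the infimum of the cost over the $(s,S)$ policies is at most $v/(1-e^{-1/2})\le2.55\,v$. The same holds for the $(R,nQ)$ policies.*

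*Proof.* For concave $c(\cdot)$, we have $c_Q\le c$. With $\alpha=c(Q)/Q$, it follows that $c_Q(d)\le c(q)+\alpha(d-q)$ for all $q\le d$. Hence $c_Q\le e_\alpha$, which proves (i).

For (ii), fix one of the two classes and let $g$ be its infimum cost. We may assume that $g>0$. Let $C(w)$ be the average ordering cost of the members with $S-s=w$, or with $Q=w$, respectively. Running such a policy on $I_\theta$ shows that
$$C(w(\theta))\ge g-\theta\quad\text{for }\theta>\min G.\tag{11}$$

Consider now an arbitrary policy and some $\theta>\min G$, and write $w=w(\theta)$. Let $K_n=\sum_{t\le n}c(q_t)$, and let $N_n(\theta)$ be the number of periods $t\le n$ with $y_t\in I_\theta$. We claim that, almost surely,
$$C(w)\,N_n(\theta)\le2K_n+o(n).\tag{12}$$

Let $t_1<t_2<\cdots$ be the periods with $y_t\in I_\theta$, and put $D'_k=D_{t_k}$. If there are only finitely many such periods, complete the sequence with independent copies of $D$. Whether $y_t\in I_\theta$ is known before $D_t$ is drawn, and so the $D'_k$ are i.i.d. copies of $D$.

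For $j<k\le N_n(\theta)$, put $x=D'_j+\cdots+D'_{k-1}$ and $\delta=y_{t_k}-y_{t_j}\in[-w,w]$. The orders in periods $t_j,\ldots,t_k-1$ total at least $x+\delta$. By Assumption 3.1, they cost at least $c((x+\delta)^+)$.

For the $(R,nQ)$ class, apply Lemma 6.1(i) to each single demand $D'_j$. For the $(s,S)$ class, cut the sequence $(D'_k)$ into consecutive blocks, each ending when its sum first exceeds $w$. These blocks are distributed as the order cycles of the $(s,S)$ policy, and we apply Lemma 6.1(ii) to each of them. In both cases, sum over the terms completed within $D'_1,\ldots,D'_{N_n(\theta)-1}$. The values of $\delta$ telescope, and so the sum of the terms $c_w(x)$, or $c(x)$, is at most $2K_n+c(w)$. The strong law of large numbers, or the renewal-reward theorem, now gives (12).

Put $\gamma=(1-e^{-1/2})g$. Fix a sample path on which (12) holds for all rational $\theta>\min G$. Suppose that the average cost on this path has a finite lower limit. Take a subsequence attaining it along which $K_n/n$ converges to some $K$. By (11), (12) and monotonicity in $\theta$, along this subsequence
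$$\limsup\frac{N_n(\theta)}n\le\frac{2K}{g-\theta}\quad\text{for all }\theta\in(0,\gamma).$$
We also have $\sum_{t\le n}G(y_t)\ge\int_0^\gamma(n-N_n(\theta))\,d\theta$. By Fatou's lemma, the lower limit of the average cost is at least
$$K+\gamma-2K\ln\frac g{g-\gamma}=\gamma.$$
This holds almost surely, and a second application of Fatou's lemma gives $J\ge\gamma$. □

**7. Worst-Case Instances.** The first two examples use the pure setup cost $c(q)=1$ for $q>0$. For this cost, the split $(R,Q)$ policy and the $(R,nQ)$ policy both order with probability $\mathbb E\min\{D/Q,1\}$. With the best $R$, both cost exactly $F(Q)$. The examples therefore concern the policies themselves as well as the bound (1).

**Example 7.1 (The Factor 2 Is Tight)** Let $0<\eta<1/2$, let $D$ be uniform on $[1-\eta,1]$, and take the convex function $G(y)=6\eta^{-2}\operatorname{dist}(y,[0,1])$. The policy $(s,S)=(0,1)$ orders every second period and has no other cost, so $v\le1/2$.

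For $Q\le1+\eta$, the ordering probability is at least $(1-\eta)/(1+\eta)$. For larger $Q$, we have $H(Q)\ge H(1+\eta)=3/(2+2\eta)\ge1$. Hence
$$\frac{F^*}v\ge\frac{2(1-\eta)}{1+\eta},$$
which tends to 2 as $\eta\downarrow0$.

**Example 7.2 (The Factor $1/\ln2$ Is Tight)** Let $D$ be uniform on $[0,1]$ and $G(y)=hy^++y^-$. Put $\kappa=h/(h+1)$. The case $h=\infty$, $\kappa=1$ is the model of Theorem 5.1. We have $H(Q)=\kappa Q/2$ and $\mathbb E\min\{D/Q,1\}\ge(1-Q/2)^+$, so $F^*\ge\kappa$.

On $[0,1]$, the renewal measure of $D$ consists of a unit mass at zero and the density $e^u$. The policy $(s,S)=(-\ln2,0)$ therefore has mean cycle length 2 and mean cycle cost
$$1+\int_0^{\ln2}ue^u\,du=2\ln2.$$
Thus $F^*/v\ge\kappa/\ln2$. This gives equality in Theorem 5.1. Letting $h\to\infty$ also shows that the factor in Theorem 5.2 cannot be less than $1/\ln2$.

**Example 7.3 ($(s,S)$ Policies Can Lose a Factor 2 Under Linear Costs)** Let $c(q)=\lceil q\rceil$, $G(y)=4|y|$ and $D=1+\eta$ with $0<\eta<1$. An $(s,S)$ policy orders every $k$ periods for some $k$. If $k=1$, its ordering cost is 2. If $k\ge2$, the average of $|y_t|$ is at least $1/2$, and its cost is again at least 2. By Example 3.1, however, $v\le F(\sqrt\eta)\le1+2\sqrt\eta$. In view of Theorem 5.2, split policies have a strictly better worst case than $(s,S)$ policies under linear holding and backlog costs.

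**Example 7.4 (Monotonicity Is Needed)** The free-shipping cost, equal to 1 on $(0,1)$ and to 0 elsewhere, is subadditive but not increasing. Let $G(y)=|y|$, and let $D$ equal $2$ or $\eta\in(0,1/8]$ with equal probability. Ordering up to zero after each large demand, and only then, costs $\eta$ on average. For $Q<1$, we have $F(Q)\ge\frac12\min\{\eta/Q,1\}+Q/4$, and for $Q\ge1$ we have $F(Q)\ge1/4$. Hence $F^*\ge\sqrt{\eta/2}$, and $F^*/v$ is unbounded as $\eta\downarrow0$.

**8. Conclusion and Future Research.** For i.i.d. demand and increasing subadditive ordering costs, the single-variable objective (1) yields both a simple policy and a lower bound on the cost of every policy. The two differ by at most a factor of two. In both settings where we found the exact constant, a pure setup cost is already the worst case. Discounts and truck capacities complicate the optimal policy, but they do not worsen these guarantees.

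Two gaps remain. For the costs (9), the worst-case ratio $F^*/v$ lies between $1/\ln2$ and $7/4$. For the two classical policies under general tariffs, the worst-case ratios lie between 2 and $2.55$. Our arguments do not cover order capacities, opportunity costs that depend on the order size, or several items sharing one tariff.

**Appendix A. Choosing the Interval.** This appendix constructs the interval used in the proof of Theorem 5.2.

**Lemma A.1** *Suppose that $\sqrt{\mathbb E(Y-y_0)^+}+\sqrt{\mathbb E(y_0-Y)^+}<\sqrt w$, and let $W=28w/9$. Then there is an interval $B$ of length $W$ such that $\mathbb E\,|[Y-x,Y]\setminus B|\le3x/7$ for all $0<x\le W$.*

*Proof.* By translation and scaling, we may take $y_0=0$ and $w=1$. Put $\varepsilon=3/7$, so that $\varepsilon W=4/3$. Choose $\sigma\in(0,1)$ with $\mathbb EY^+\le(1-\sigma)^2$ and $\mathbb EY^-\le\sigma^2$.

Let $S$ be the smallest nonnegative number with $\mathbb P(Y>S)\le\varepsilon(1-\sigma)$, and put $\Delta=\mathbb E(Y-S)^+$. Since $\mathbb P(Y>y)>\varepsilon(1-\sigma)$ on $[0,S)$,
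$$\varepsilon(1-\sigma)S+\Delta\le(1-\sigma)^2.\tag{13}$$
In particular, $\varepsilon S\le1-\sigma$, and so $z=W-S$ satisfies $\varepsilon z\ge\sigma$. We take $B=[-z,S]$.

Suppose first that $x\le z$. The length of $[y-x,y]\setminus B$ is at most $x$ for $y>S$, and it is zero for $0\le y\le S$. For $y<0$, it equals $\min\{x,(|y|+x-z)^+\}$, which is at most $x|y|/z$. Its expectation is therefore at most
$$x\big(\varepsilon(1-\sigma)+\sigma^2/z\big)\le\varepsilon x.$$

For $z\le x\le W$, the expectation is at most $\ell(x)=\Delta+\mathbb E(x-z-Y)^+$. This function is convex, so it suffices to check $\ell(x)\le\varepsilon x$ at the two endpoints. By (13),
$$\ell(z)+\varepsilon S\le(1-\sigma)^2+\sigma^2+\sigma\varepsilon S\le(1-\sigma)^2+\sigma^2+\sigma(1-\sigma)\le1<\varepsilon W,$$
and hence $\ell(z)\le\varepsilon z$.

At the other endpoint, we use
$$\mathbb E(S-Y)^+=\mathbb EY^-+\int_0^S\mathbb P(Y\le y)\,dy\le\sigma^2+\big(1-\varepsilon(1-\sigma)\big)S.$$
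Combining this with (13), $2\varepsilon<1$ and $\varepsilon S\le1-\sigma$, we obtain
$$\ell(W)\le(1-\sigma)^2+\sigma^2+\big(1-2\varepsilon(1-\sigma)\big)\frac{1-\sigma}\varepsilon=\frac{4-\sigma}3\le\varepsilon W.\qquad\square$$
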